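# RELATIVE OPENNESS AND CLOSED IMAGES OF CONES IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $K$ be a closed convex cone in a Banach space $X$. A continuous linear operator $T$ from $X$ to a Banach space $Y$ is open relative to $K$ if $\delta B_Y\cap T(K)\subseteq T(B_X\cap K)$ for some $\delta>0$. Bauschke and Borwein used weak compactness to show that, in Hilbert space, this forces $T(K)$ to be closed. We ask which cones retain this implication for all $T$. It is sufficient that each positive element of $X^{**}$ be a weak\* limit of elements of $K$ lying below it. It is necessary, already for operators into the plane, that each be a weak\* limit of elements of $X$ lying below it. Consequently, the positive cone of a Banach lattice qualifies exactly when the lattice and its dual have order continuous norms, and that of a C\*-algebra exactly when the algebra is isomorphic to an algebra of compact operators. A normal cone in a space without a copy of $c_0$ qualifies exactly when $B_X\cap K$ is weakly compact.

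**AMS subject classifications.** Primary 46A30; Secondary 46B10, 46B40, 46B42, 46L05, 90C25.

**Key words.** Banach lattice, bidual cone, closed image, error bound, open mapping theorem, order continuous norm, property (G), tangent cone.

## 1. Introduction

In all that follows,

$$X \text{ and } Y \text{ are real Banach spaces and } K \text{ is a closed convex cone in } X,$$

and operators are continuous and linear. Bauschke and Borwein [3] call $T:X\to Y$ *open relative to $K$* if

$$\delta B_Y\cap T(K)\subseteq T(B_X\cap K)\quad\text{for some }\delta>0 .$$

Their first theorem says that, in Hilbert space, $T(K)$ is then closed. The proof works whenever $B_X\cap K$ is weakly compact, that is, for the *reflexive cones* of [6]. Without compactness the conclusion can fail (Example 2.1), so we ask:

*For which cones $K$ does openness relative to $K$ force $T(K)$ to be closed?*

We say that such cones have *property (CI)*, for "closed image". If the implication holds for all operators into $Y=\mathbb R^2$, we speak of *property (CI₂)*.

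Weak compactness turns out not to be the answer. The positive cone of $c_0$ has (CI), while those of $c$ and $\ell_1$ do not. What matters is approximation from below in the bidual. Order $X^{**}$ by the bidual cone $K^{\oplus\oplus}$. We say that $K$ has *property (A)* (resp. *(A₊)*) if every $\xi\ge0$ in $X^{**}$ is a weak\* limit of elements $x\le\xi$ of $X$ (resp. of $K$). We prove the following.

- **R1** (A₊) implies (CI). Under (A₊), even approximate openness yields both openness and closedness (Theorem 2.1).
- **R2** (CI₂) holds if and only if all tangent cones of the dual cone are weak\* closed (Theorem 3.1).
- **R3** (CI₂) implies (A) (Theorem 4.1).
- **R4** The positive cone of a Banach lattice $X$ has (CI) if and only if $X$ and $X^*$ have order continuous norms (Theorem 5.1). That of a C\*-algebra has (CI) if and only if the algebra is isomorphic to a C\*-algebra of compact operators (Theorem 5.2).
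- **R5** If $K$ is normal, and either $X$ contains no copy of $c_0$ or $K$ has nonempty interior, then (CI) holds if and only if $B_X\cap K$ is weakly compact (Theorem 5.3).

Thus, for every closed convex cone in every Banach space,

$$(\mathrm A_+)\ \Rightarrow\ (\mathrm{CI})\ \Rightarrow\ (\mathrm{CI}_2)\ \Rightarrow\ (\mathrm A).\tag{1.1}$$

All four properties coincide for the cones in **R4** and **R5**. In general, the second and third implications cannot be reversed (Examples 4.1 and 4.2). We do not know whether the first can.

The closest earlier work on the sufficiency side is that of Andô [2]. He proved closedness of the image of a convex set under a quotient map, assuming that a projection onto the annihilator of the kernel splits the polar of the set. Our condition involves the cone alone. De Jeu and Messerschmidt [7] proved that $T$ is open on $K$ when $T(K)=Y$, a case in which closedness is not at issue.

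The main difficulty lies in **R3**. For cones with a bounded base it follows from James's theorem [11], and from the proofs of that theorem we borrow the use of a series of functionals with rapidly decreasing weights. The one-sided and conic James theorems of [5, 14] assume that all functionals in an open set attain their suprema. Here the dual cone may have empty interior, and weak compactness is not the right conclusion. We instead apply the Bishop–Phelps principle alternately in $X^{**}$ and $X^*$.

Our notation extends that of [3]. The closed unit ball of a Banach space $E$ is $B_E$, and $E$ is regarded as a subspace of $E^{**}$. We write $\operatorname{cl}$ for norm closure, $\operatorname{cl}^*$ for weak\* closure, and $d(\cdot,S)$ for the distance to $S$. For a convex cone $R\subseteq E$, put $R^\oplus:=\{\varphi\in E^*:\varphi\ge0\text{ on }R\}$ and $R^\ominus:=-R^\oplus$. Then $R^{\oplus\oplus}=\operatorname{cl}^*R\subseteq E^{**}$. The spaces $X$, $X^*$, $X^{**}$ are ordered by $K$, $K^\oplus$ and

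$$W:=K^{\oplus\oplus},$$

respectively; note that $W\cap X=K$. The cone $K$ is *generating* if $K-K=X$. It is *normal* if there is a constant $\gamma$ such that $0\le x\le x'$ implies $\|x\|\le\gamma\|x'\|$.

## 2. Basic properties

**$T$ is open relative to $K$ $\not\Rightarrow$ $T(K)$ is closed.**

EXAMPLE 2.1. Let $K$ be the positive cone of the space $c$ of convergent sequences, and let
$$Tx:=\Big(\lim_n x_n,\ \sum_{n\ge1}2^{-n}x_n\Big).$$
Then $T$ is open relative to $K$, but $T(K)=\{(s,t):s\ge0,\ t>0\}\cup\{0\}$ is not closed.

*Proof.* The inclusion "$\subseteq$" is clear. Given $s\ge0$ and $t>0$, choose $N\ge1$ with $2^{-N}s\le t$. Let $x_1:=2(t-2^{-N}s)$, let $x_n:=s$ for $n>N$, and let the other entries be $0$. Then $x\in K$, $Tx=(s,t)$ and $\|x\|\le\max\{s,2t\}$. □

**Two tools.** The first is a conical form of Goldstine's theorem; compare [10, Theorem A.1].

FACT 2.1. *Let $R$ be a convex cone, not necessarily closed, in a Banach space $E$. Then:*

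(i) *$\sup\varphi(B_E\cap R)=d(\varphi,R^\ominus)$ for every $\varphi\in E^*$.*

(ii) *$\operatorname{cl}^*(B_E\cap R)=B_{E^{**}}\cap R^{\oplus\oplus}$.*

*Proof.* (i): The inequality "$\le$" is clear. Let $s$ be the supremum. The functional $x\mapsto\inf_{r\in R}(s\|x+r\|-\varphi(r))$ is finite and sublinear. Any linear $\psi$ below it satisfies $\|\psi\|\le s$ and $\varphi-\psi\in R^\ominus$.

(ii): If $\xi\in B_{E^{**}}\cap R^{\oplus\oplus}$, then $\xi(\varphi)\le d(\varphi,R^\ominus)$ for all $\varphi$. So "$\supseteq$" follows from (i) by separation. The other inclusion is clear. □

The second is the Bishop–Phelps principle, in the form given by Ekeland's variational principle and the subdifferential sum rule; see [15, Section 3].

FACT 2.2. *Let $C$ be a closed convex set in a Banach space $E$, let $\varphi\in E^*$ be bounded below on $C$, and let $x\in C$ and $\lambda>0$. Then there are $x'\in C$ and $\varphi'\in E^*$ with*
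$$\varphi'(x')=\min\varphi'(C),\qquad\|\varphi'-\varphi\|\le\lambda,\qquad\lambda\|x'-x\|\le\varphi(x)-\varphi(x').$$
*If $C$ is a cone, the first condition means that $\varphi'\in C^\oplus$ and $\varphi'(x')=0$.*

**Approximation from below.**

DEFINITION 2.1. For $\xi\in W$, let $M(\xi):=\{x\in X:\xi-x\in W\}$ be the convex set of its *minorants*. The cone $K$ has *property (A)* if $\xi\in\operatorname{cl}^*M(\xi)$ for all $\xi\in W$. It has *property (A₊)* if $\xi\in\operatorname{cl}^*(M(\xi)\cap K)$ for all $\xi\in W$.

REMARK 2.1. By Fact 2.1(ii), $B_X\cap K$ is weakly compact if and only if $W=K$. In that case (A₊) holds trivially. Closed subspaces have (A₊) too, because then $M(\xi)=K$. Property (A₊) also passes to finite products.

**Proposition 2.1.** *$K$ has (A) if and only if every $\xi\in W$ is weak\* lower semicontinuous on $B_{X^*}\cap K^\oplus$.*

*Proof.* Under (A), we have $\xi(f)=\sup f(M(\xi))$ for $f\in K^\oplus$, which gives lower semicontinuity.

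Conversely, suppose $\xi\in W$ is lower semicontinuous as stated. Let $p$ equal $\xi$ on $K^\oplus$ and $+\infty$ elsewhere on $X^*$. By homogeneity and the Krein–Šmulian theorem, the sublinear function $p$ is weak\* lower semicontinuous. Hence it is the support function of
$$\{x\in X:f(x)\le p(f)\ \ \forall f\in X^*\}=M(\xi).$$
Since $\xi\le p$ on $X^*$, separation gives $\xi\in\operatorname{cl}^*M(\xi)$. □

**(A₊) $\Rightarrow$ (CI).** The classical Banach–Schauder iteration breaks down for cones, because the error $y-Tu$ may leave $\operatorname{cl}T(K)$. Choosing $u$ to be a minorant prevents this.

**Theorem 2.1.** *Suppose $K$ has (A₊), and $T:X\to Y$ and $\delta>0$ satisfy*
$$\delta B_Y\cap T(K)\subseteq\operatorname{cl}T(B_X\cap K).\tag{2.1}$$
*Then $T(K)$ is closed, and $\delta'B_Y\cap T(K)\subseteq T(B_X\cap K)$ whenever $0<\delta'<\delta$. In particular, $K$ has (CI).*

*Proof.* Let $L:=\operatorname{cl}T(K)$.

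*Claim:* For $y\in L$ and $\varepsilon>0$, there is $u\in K$ with
$$\|u\|\le\|y\|/\delta+\varepsilon,\qquad\|y-Tu\|\le\varepsilon,\qquad y-Tu\in L.$$

Put $r:=\|y\|/\delta$. By (2.1) and scaling, there are $k_n\in rB_X\cap K$ with $Tk_n\to y$. A weak\* cluster point $\xi$ of $(k_n)$ lies in $W$ and satisfies $T^{**}\xi=y$. It belongs to the weak\* closures of both $M(\xi)\cap K$ and $rB_X$. Hence the convex set
$$\{(u-x,\ y-Tu):u\in M(\xi)\cap K,\ x\in rB_X\}\subseteq X\times Y$$
has $0$ in its weak closure, and therefore in its norm closure. This gives $u\in M(\xi)\cap K$ satisfying the two estimates.

Moreover, $y-Tu=T^{**}(\xi-u)$ is nonnegative on $L^\oplus$, because $T^*(L^\oplus)\subseteq K^\oplus$. So $y-Tu\in L$, which proves the Claim.

Now fix $y_0\in L$ and $\varepsilon>0$. For $j\ge1$, apply the Claim to $y_{j-1}$ and $2^{-j}\varepsilon$ to obtain $u_j$, and set $y_j:=y_{j-1}-Tu_j$. Then $y_j\to0$ and
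$$\sum_j\|u_j\|\le\|y_0\|/\delta+\varepsilon+\varepsilon/\delta.$$
Thus $k:=\sum_ju_j$ lies in $K$ and $Tk=y_0$. If $\|y_0\|<\delta$, then $\|k\|\le1$ for small $\varepsilon$. □

**Error bounds and Jameson's property (G).** For Euclidean spaces, [3, Theorem 4.1] characterizes relative openness by closedness of $T(K)$ together with a dual error bound. Under (A₊), the error bound alone suffices in all Banach spaces.

**Corollary 2.1.** *Suppose $K$ has (A₊). Then $T$ is open relative to $K$ if and only if there is $\kappa>0$ with*
$$d\big(y^*,(T^*)^{-1}(K^\ominus)\big)\le\kappa\,d(T^*y^*,K^\ominus),\qquad\forall y^*\in Y^*.$$
*In this case $T(K)$ is closed.*

*Proof.* By Fact 2.1(i), the two distances are the support functions of $B_Y\cap T(K)$ and $T(B_X\cap K)$. So the inequality is (2.1) with $\delta=1/\kappa$, and Theorem 2.1 applies. □

Recall from [12, 3] that $\{K_1,K_2\}$ has *property (G)* if $\delta B_X\cap(K_1+K_2)\subseteq(B_X\cap K_1)+(B_X\cap K_2)$ for some $\delta>0$.

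**Corollary 2.2.** *If two closed convex cones $K_1,K_2$ in $X$ have (A₊) and $\{K_1,K_2\}$ has (G), then $K_1+K_2$ is closed.*

*Proof.* Apply Theorem 2.1 to $(x_1,x_2)\mapsto x_1+x_2$ and the cone $K_1\times K_2$. □

## 3. Operators into the plane

For $g\in K^\oplus$, consider the exposed faces
$$K_g:=\{k\in K:g(k)=0\},\qquad W_g:=\{\xi\in W:\xi(g)=0\}.$$
The tangent cone of $K^\oplus$ at $g$ is $\operatorname{cl}(K^\oplus+\mathbb Rg)$, and $(K^\oplus+\mathbb Rg)^\oplus=W_g$.

**Theorem 3.1.** *The following are equivalent:*

(i) *$K$ has (CI₂).*

(ii) *$W_g=\operatorname{cl}^*K_g$ for every $g\in K^\oplus$.*

(iii) *$\operatorname{cl}(K^\oplus+\mathbb Rg)$ is weak\* closed for every $g\in K^\oplus$.*

*Proof.* "(ii)⇔(iii)": The weak\* closure of $K^\oplus+\mathbb Rg$ is $K_g^\oplus$. Two norm closed convex cones in $X^*$ are equal exactly when their dual cones in $X^{**}$ are. For the tangent cone and $K_g^\oplus$, these dual cones are $W_g$ and $\operatorname{cl}^*K_g$.

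"(ii)⇒(i)": Suppose $T:X\to\mathbb R^2$ is open relative to $K$ and $y\in\operatorname{cl}T(K)\setminus T(K)$. As in the proof of Theorem 2.1, $y=T^{**}\xi$ for some $\xi\in W$. Since $y$ is a nonzero boundary point of the convex cone $T(K)$, we may choose coordinates in which $y=(1,0)$ and $T=(h,g)$ with $g\in K^\oplus$. From $y\notin T(K)$ we get $h\le0$ on $K_g$. But $\xi\in W_g$ and $\xi(h)=1$, which contradicts (ii).

"(i)⇒(ii)": We begin with a criterion for openness.

*Claim:* If $T:X\to\mathbb R^2$ and $R:=T^{**}(W)$ is closed, then $T$ is open relative to $K$.

By Fact 2.1(ii), $D:=\operatorname{cl}T(B_X\cap K)$ equals $T^{**}(B_{X^{**}}\cap W)$, so $D$ generates $R$. A closed convex cone in the plane is finitely generated, and we may take the generators in $D$. Hence $\delta B_{\mathbb R^2}\cap R\subseteq D$ for some $\delta>0$. The convex set $T(B_X\cap K)$ contains the relative interior of $D$, and so it contains every relative interior point of $R$ of norm less than $\delta$. The remaining nonzero points of $R$ of norm less than $\delta$ lie on at most two rays. Each of these rays that lies in $T(K)$ has an initial segment in $T(B_X\cap K)$. Since $T(K)\subseteq R$, the Claim follows.

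Now suppose $\xi\in W_g\setminus\operatorname{cl}^*K_g$. Then $K_g\ne K$, so $C:=\{k\in K:g(k)=1\}$ is nonempty. Call $h\in X^*$ *admissible* if $h\le0$ on $K_g$ and $\xi(h)>0$. Admissible functionals exist by separation.

For admissible $h$ and $T:=(h,g)$, the cone $R$ lies in the upper half-plane and contains a point with second coordinate $1$. Also $(1,0)\in R\setminus T(K)$ and $R\subseteq\operatorname{cl}T(K)$, so $T(K)$ is not closed. By the Claim, it remains to find an admissible $h$ for which $R$ is closed.

*Case 1: some $k_0\in K_g$ has $-k_0\notin K$.* Pick $\varphi\in K^\oplus$ with $\varphi(k_0)>0$. Replace an admissible $h$ by $h-\varepsilon\varphi$, which is still admissible for small $\varepsilon>0$. Now $h(k_0)<0$, so $(-1,0)\in R$ and $R$ is the closed upper half-plane.

*Case 2: $-\xi\in W$.* Then $(-1,0)\in R$ for every admissible $h$, with the same conclusion.

*Case 3: neither of the above.* Then $K_g$ is a subspace, and $\xi(\varphi)>0$ for some $\varphi\in K^\oplus$. By Fact 2.2, some $h$ attains its minimum $m$ on $C$ and is so close to $\varphi$ that $\xi(h)>0$. Since $C+K_g=C$, this $h$ vanishes on $K_g$. Hence $h$ is admissible and $h-mg\in K^\oplus$. It follows that $R\subseteq\{(s,t):t\ge0,\ s\ge mt\}$. Equality holds because $R$ contains $(1,0)$ and $(m,1)$. □

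REMARK 3.1. Condition (ii) is a conical counterpart of the density condition by which Giles, Gregory and Sims [9] characterize norm-to-weak upper semicontinuity of the duality map.

REMARK 3.2. If $T:X\to\mathbb R^2$ witnesses the failure of (CI₂), then $Z:=\ker T$ has codimension two, $\{K,Z\}$ has (G), and $K+Z=T^{-1}(T(K))$ is not closed. So Corollary 2.2 needs some hypothesis on the cones.

## 4. A necessary condition: approximation from below

**Theorem 4.1.** *If $K$ has (CI₂), then $K$ has (A).*

*Proof.* Suppose (A) fails. We construct $g\in K^\oplus$ that violates Theorem 3.1(ii). For $\Psi\in X^{***}$, let $\pi\Psi\in X^*$ denote its restriction to $X$.

*Claim 1:* There are $\Psi\in W^\oplus$ and $\eta_0\in W$ with $\Psi(\eta_0)=0<\eta_0(\pi\Psi)$.

By Proposition 2.1, there are $\xi\in W$ and a net $(f_\alpha)$ in $B_{X^*}\cap K^\oplus$, weak\* convergent to some $f$, with $\lim\xi(f_\alpha)<\xi(f)$. Let $\Phi$ be a weak\* cluster point of this net in $X^{***}$. Then $\Phi\in W^\oplus$ and $\pi\Phi=f$. The functional $\theta\in X^{***}$ given by $\theta(\eta):=\eta(f)-\Phi(\eta)$ satisfies $\pi\theta=0$ and $\theta(\xi)>0$. Hence
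$$C:=\{\eta\in W:\theta(\eta)\ge1\}$$
is nonempty, closed and convex, and $\Phi\ge0$ on $C$.

Choose $\eta\in C$ with $\Phi(\eta)\le\inf\Phi(C)+\frac14$, and $\mu>0$ with $\mu\|\eta\|\le\frac14$. Fact 2.2 gives $\Phi'$ with $\|\Phi'-\Phi\|\le\mu$ that attains its minimum on $C$ at a point $\eta_0$ with $\mu\|\eta_0-\eta\|\le\frac14$. Thus $\mu\|\eta_0\|\le\frac12$.

Since $\theta(2\eta_0)>1$, Slater's condition holds for the constraint $\theta\ge1$. So there is a multiplier $c\ge0$ such that $\eta_0$ minimizes $\Psi:=\Phi'-c\theta$ over the cone $W$. This means that $\Psi\in W^\oplus$ and $\Psi(\eta_0)=0$. Finally,
$$\eta_0(\pi\Psi)=\eta_0(\pi\Phi')\ge\eta_0(f)-\tfrac12=\Phi(\eta_0)+\theta(\eta_0)-\tfrac12\ge\tfrac12 .$$
Claim 1 is proved.

Rescale so that $\|\Psi\|=\|\eta_0\|=1$. Put $\psi:=\pi\Psi$ and $\lambda:=\eta_0(\psi)/6\in(0,\frac16]$. Fix numbers $\varepsilon_n>0$ with
$$(1+1/\lambda)\sum_{n\ge0}\varepsilon_n\le\lambda .$$

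*Construction.* Let $g_0:=0$. Given $g_n\in K^\oplus$ and $\eta_n\in W_{g_n}$, we make four choices in turn.

(a) By Fact 2.1(ii), choose $k_n\in K$ with
$$\|k_n\|\le\|\eta_n\|,\qquad g_n(k_n)\le\varepsilon_n,\qquad\psi(k_n)\ge\eta_n(\psi)-\lambda .$$

(b) Apply Fact 2.2 to the cone $W_{g_n}$, the functional $\Psi$ and the point $\eta_n$. This gives $\zeta_n\in W_{g_n}$ and $\Psi_n\in W_{g_n}^\oplus$ with
$$\Psi_n(\zeta_n)=0,\qquad\|\Psi_n-\Psi\|\le\lambda,\qquad\lambda\|\zeta_n-\eta_n\|\le\Psi(\eta_n)-\Psi(\zeta_n).$$

(c) We have $\Psi_n\in(K^\oplus+\mathbb Rg_n)^{\oplus\oplus}$ and $\|\Psi_n\|\le2$. By Fact 2.1(ii) with $E=X^*$, choose $w_n\in K^\oplus+\mathbb Rg_n$ with
$$\|w_n\|\le2,\qquad\zeta_n(w_n)\le\varepsilon_n^2,\qquad w_n(k_j)\ge\Psi_n(k_j)-\lambda\quad(0\le j\le n).$$

(d) Choose $t_n>0$ so small that $g_n+t_nw_n\in K^\oplus$ and, if $n\ge1$, $t_n\le2^{-n}t_{n-1}$. The functional $\zeta_n$ is nonnegative on $K^\oplus$, and its value at $g_n+t_nw_n$ is at most $t_n\varepsilon_n^2$. Apply Fact 2.2 to this functional and point in the cone $K^\oplus$, with parameter $\varepsilon_n$. We obtain $g_{n+1}\in K^\oplus$ and $\eta_{n+1}\in W_{g_{n+1}}$ with
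$$\|\eta_{n+1}-\zeta_n\|\le\varepsilon_n,\qquad\|g_{n+1}-g_n-t_nw_n\|\le t_n\varepsilon_n .$$

This completes the recursion. Step (b) always perturbs the same functional $\Psi$, so its estimates telescope.

*Claim 2:* $\|k_j\|\le2$, and $w_n(k_j)\ge\lambda$ whenever $n\ge j$.

By (d), $\Psi(\zeta_i)\ge\Psi(\eta_{i+1})-\varepsilon_i$. Since $\Psi(\eta_0)=0\le\Psi(\eta_j)$, step (b) gives
$$\lambda\sum_{i<j}\|\zeta_i-\eta_i\|\le\Psi(\eta_0)-\Psi(\eta_j)+\sum_{i<j}\varepsilon_i\le\sum_i\varepsilon_i .$$
Together with (d), this yields $\|\eta_j-\eta_0\|\le(1+1/\lambda)\sum_i\varepsilon_i\le\lambda$. By (a), $\|k_j\|\le2$ and $\psi(k_j)\ge4\lambda$. For $n\ge j$, steps (b) and (c) now give
$$w_n(k_j)\ge\psi(k_j)-\lambda\|k_j\|-\lambda\ge\lambda .$$

*Claim 3:* $(g_n)$ converges in norm to some $g\in K^\oplus$, and $\|(g-g_n)/t_n-w_n\|\to0$.

Indeed, $\|g_{n+1}-g_n\|\le3t_n$ and $\sum_{j>n}t_j\le2^{-n}t_n$. So the sequence converges, and the norm in the Claim is at most $\varepsilon_n+3\cdot2^{-n}$.

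To finish, let $h$ be a weak\* cluster point of $(w_n)$ in $X^*$, and let $\bar\xi\in W$ be a weak\* cluster point of $(k_n)$. Since
$$0\le g(k_n)\le\varepsilon_n+2\|g-g_n\|\to0,$$
we have $\bar\xi\in W_g$. By Claim 2, $h(k_j)\ge\lambda$ for all $j$, so $\bar\xi(h)\ge\lambda$.

On the other hand, if $k\in K_g$, then $(g-g_n)(k)\le0$ for all $n$. Claim 3 gives $\limsup_nw_n(k)\le0$, and hence $h(k)\le0$. Thus $h$ separates $\bar\xi$ from $K_g$, and (CI₂) fails by Theorem 3.1. □

The chain (1.1) is now established. We next show that its last two implications are strict.

**(CI₂) $\not\Rightarrow$ (CI).**

EXAMPLE 4.1. Let $L:=\{(u,v,s)\in\mathbb R^3:v\ge0,\ s\ge0,\ u\le\sqrt{vs}\}$. For $z=(u,v,s)\in L$ and $n\ge1$, put
$$\rho(z):=2\sqrt{vs}-u,\qquad m_n(z):=\max\{0,\ s-n\rho(z)\},\qquad m(z):=(m_n(z))_n.$$
In $X:=c_0\times\mathbb R^3$, the cone $K:=\{(x,z):z\in L,\ x\ge m(z)\}$ has (CI₂). However, $T(x,z):=z$ is open relative to $K$ and $T(K)$ is not closed.

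*Proof.* On $L$, the function $\rho$ is continuous, concave, positively homogeneous and nonnegative. So $K$ is a closed convex cone, and $0\le m_n(z)\le s$. Let $y:=(0,0,1)$. The sequence $m(z)$ has finite support unless $z$ is a positive multiple of $y$, while $m(y)=\mathbf 1:=(1,1,\dots)$. Hence $T(K)=L\setminus\{sy:s>0\}$, which is not closed. The preimages $(m(z),z)$ show that $T$ is open relative to $K$.

We verify Theorem 3.1(ii). For $0<\varepsilon\le1$, let
$$z_\varepsilon^-:=(-\varepsilon,0,1),\qquad z_\varepsilon^+:=(\varepsilon,\varepsilon^2,1),\qquad k_\varepsilon^\pm:=(m(z_\varepsilon^\pm),z_\varepsilon^\pm).$$
Then $\rho(z^\pm_\varepsilon)=\varepsilon$, so $k_\varepsilon^\pm\in K$ and $k_\varepsilon^\pm\to(\mathbf 1,y)$ weak\* as $\varepsilon\downarrow0$.

Let $g=(\varphi,\beta)\in\ell_1\times\mathbb R^3$ lie in $K^\oplus$, so that $\varphi\ge0$, and let $(\xi,z)\in W_g$. Then $z\in L$, $\xi\ge m(z)$, and
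$$(\xi,z)=(m(z),z)+(\xi-m(z),0).$$
Both summands lie in $W$, and hence in $W_g$. The second is the weak\* limit of its finite truncations, which lie in $K_g$. The first lies in $K_g$ unless $z$ is a positive multiple of $y$.

It remains to treat the case $(\mathbf 1,y)\in W_g$. With $a(\varepsilon):=\sum_n\varphi_n\min\{1,n\varepsilon\}$, we then have
$$0\le g(k_\varepsilon^-)=-a(\varepsilon)-\varepsilon\beta_1,\qquad0\le g(k_\varepsilon^+)=-a(\varepsilon)+\varepsilon\beta_1+\varepsilon^2\beta_2 .$$
Adding gives $2\varepsilon\|\varphi\|_1\le2a(\varepsilon)\le\varepsilon^2\beta_2$. Letting $\varepsilon\downarrow0$, we find $\varphi=0$ and then $\beta_1=0$. So $k_\varepsilon^-\in K_g$, and $(\mathbf 1,y)\in\operatorname{cl}^*K_g$. □

**(A) $\not\Rightarrow$ (CI₂).**

EXAMPLE 4.2. Let $r(\xi):=(\sum_{n\ge1}2^{-n}\xi_n^2)^{1/2}$ for $\xi\in\ell_\infty$. The cone
$$K:=\{(x,t)\in c_0\times\mathbb R:x\ge0,\ t\ge r(x)\}$$
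has (A) but not (CI₂).

*Proof.* Let $P_n$ denote truncation after $n$ entries. Truncation and the weak\* lower semicontinuity of $r$ show that $W$ is the subset of $\ell_\infty\times\mathbb R$ defined by the same inequalities. Each $(\xi,t)\in W$ is the weak\* limit of its minorants $(P_n\xi,\ t-r(\xi-P_n\xi))$, so (A) holds.

By the Cauchy–Schwarz inequality, $g(x,t):=t-\sum_n2^{-n}x_n$ is nonnegative on $K$, and equality forces $x$ to be constant. Hence $K_g=\{0\}$, whereas $(\mathbf 1,1)\in W_g$. Now apply Theorem 3.1. □

## 5. Banach lattices, C\*-algebras and normal cones

We use the classical decomposition theorems for ordered Banach spaces; see [1, Chapter 2].

FACT 5.1. *If $K$ is generating, then $B_X\subseteq\gamma\big((B_X\cap K)-(B_X\cap K)\big)$ for some $\gamma>0$. If $K$ is normal, then the corresponding inclusion holds for $B_{X^*}$ and $K^\oplus$.*

**Proposition 5.1.** *Suppose $K$ has (A).*

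(i) *If $K$ is normal, then the order interval $[0,e]$ is weakly compact for every $e\in K$.*

(ii) *If $K$ is generating, then the order interval $[0,f]$ is weakly compact for every $f\in K^\oplus$.*

(iii) *If every norm bounded increasing sequence in $X$ converges, then $B_X\cap K$ is weakly compact.*

*Proof.* (i): Let $P:=B_{X^*}\cap K^\oplus$ and $I:=W\cap(e-W)$. The set $I$ is weak\* closed, and it is bounded by Fact 5.1. If $\xi\in I$, then Proposition 2.1, applied to $\xi$ and $e-\xi$, shows that $\xi$ is weak\* continuous on $P$.

Subtraction $P\times P\to P-P$ is a continuous surjection between compact Hausdorff spaces, and hence a quotient map. So $\xi$ is weak\* continuous on $P-P$, and by Fact 5.1 on $B_{X^*}$. Therefore $\xi\in X$. Thus $[0,e]=I$ is weakly compact.

(ii): By Fact 5.1, $X^{**}=W-W$, and $[0,f]$ is bounded and hence weak\* compact. Each $\xi\in W$ is weak\* lower semicontinuous on $[0,f]$. It is also upper semicontinuous there, because $\xi(\varphi)=\xi(f)-\xi(f-\varphi)$. So the weak and weak\* topologies agree on $[0,f]$.

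(iii): Otherwise, by Remark 2.1, there is $\xi\in W$ with $\alpha:=d(\xi,X)>0$. Start with $x_1:=0\in M(\xi)$. Given $x_n\in M(\xi)$, choose $f\in B_{X^*}$ with $(\xi-x_n)(f)>\alpha/2$, and let
$$M':=\{x\in M(\xi):f(x-x_n)>\alpha/2\}.$$
Then $\xi$ lies in the weak\* closure of each of $M'$, $x_n+K$ and $\|\xi\|B_X$. So the convex set
$$\{(x-x_n-v,\ x-b):x\in M',\ v\in K,\ b\in\|\xi\|B_X\}$$
has $0$ in its weak closure, and hence in its norm closure. We obtain $x_{n+1}\in M'$ and $v_n\in K$ with
$$\|x_{n+1}\|\le\|\xi\|+1,\qquad\|x_{n+1}-x_n-v_n\|\le2^{-n}.$$
The partial sums of $\sum_nv_n$ are increasing and bounded. They do not converge, since $\|v_n\|\ge\alpha/2-2^{-n}$. This is a contradiction. □

**Banach lattices.** The following is part of [13, Theorem 2.4.2].

FACT 5.2. *For a Banach lattice, the following are equivalent: the norm is order continuous; all order intervals are weakly compact; the lattice is an order ideal in its bidual.*

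**Theorem 5.1.** *Let $K$ be the positive cone of a Banach lattice $X$. Then each of (A₊), (CI), (CI₂) and (A) holds if and only if both $X$ and $X^*$ have order continuous norms.*

*Proof.* The cone $K$ is normal and generating. So (A) implies order continuity of both norms, by Proposition 5.1 and Fact 5.2. By (1.1), it remains to derive (A₊) from order continuity.

Let $\xi\in W=X^{**}_+$. For $x\in K$, Fact 5.2 gives $\xi\wedge x\in M(\xi)\cap K$. We show that this increasing net converges weak\* to $\xi$. For $f\in X^*_+$, the Riesz–Kantorovich formula gives
$$\xi(f)-(\xi\wedge x)(f)=\sup_{\varphi\in[0,f]}\big(\xi(\varphi)-\varphi(x)\big).$$
Fix $\varepsilon>0$. By Fact 5.2 for $X^*$, the sets
$$S_x:=\{\varphi\in[0,f]:\xi(\varphi)-\varphi(x)\ge\varepsilon\}$$
are weakly compact, and they decrease as $x\in K$ increases. A functional in all of them would be nonnegative and bounded above on $K$, hence zero; but $0\notin S_x$. So some $S_x$ is empty. Since $\varepsilon$ was arbitrary, $(\xi\wedge x)(f)\to\xi(f)$. As positive functionals span $X^*$, (A₊) follows. □

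REMARK 5.1. Theorem 2.1 and its corollaries therefore apply to the positive cone of $c_0$. By contrast, each of $\ell_1$, $L_1[0,1]$, $\ell_\infty$ and $C[0,1]$ carries an operator of rank two that is open relative to the positive cone and maps it onto a nonclosed set.

**C\*-algebras.** The following is standard; see [8, 4.7.20].

FACT 5.3. *For a C\*-algebra $A$, the following are equivalent: $A$ is isomorphic to a C\*-algebra of compact operators; $A$ is isomorphic to a $c_0$-sum of algebras $\mathcal K(H_i)$ of all compact operators on Hilbert spaces $H_i$; no self-adjoint element of $A$ has a nonzero accumulation point in its spectrum.*

**Theorem 5.2.** *Let $X$ be the self-adjoint part of a C\*-algebra $A$, and let $K:=A_+$. Then each of (A₊), (CI), (CI₂) and (A) holds if and only if $A$ is isomorphic to a C\*-algebra of compact operators.*

*Proof.* Assume (A), and suppose that $t\ne0$ is an accumulation point of the spectrum of some $a\in X$. Choose continuous functions $\chi_n:\mathbb R\to[0,1]$ that vanish at $0$ and decrease pointwise to the characteristic function of $\{t\}$. Since $K$ is normal, Proposition 5.1(i) gives a weak cluster point of the sequence $\chi_n(a)\in[0,\chi_1(a)]$. This cluster point lies in the C\*-algebra generated by $a$. It is therefore a continuous function on the spectrum of $a$ that equals $1$ at $t$ and $0$ elsewhere, which is impossible. Fact 5.3 now applies.

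Conversely, let $A$ be the $c_0$-sum of the $\mathcal K(H_i)$. Then $A^{**}$ is the $\ell_\infty$-sum of the $\mathcal B(H_i)$, it contains $A$ as a two-sided ideal, and $W=A^{**}_+$. The projections $p\in A$ form a directed set that increases to the identity of $A^{**}$. For $\xi\in W$, the elements $\xi^{1/2}p\,\xi^{1/2}$ lie in $M(\xi)\cap K$ and converge weak\* to $\xi$. So (A₊) holds, and (1.1) completes the proof. □

**Cones for which weak compactness is necessary.** For the following cones, the hypothesis used in the proof of [3, Theorem 2.1] cannot be weakened.

**Theorem 5.3.** *Suppose one of the following holds:*

(i) *Every norm bounded increasing sequence in $X$ converges.*

(ii) *$K$ is normal and $X$ contains no isomorphic copy of $c_0$.*

(iii) *$K$ is normal and has nonempty interior.*

*Then each of (A₊), (CI), (CI₂) and (A) holds if and only if $B_X\cap K$ is weakly compact. In case (iii), this is equivalent to reflexivity of $X$.*

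*Proof.* By Remark 2.1 and (1.1), it suffices to derive weak compactness from (A).

(i): This is Proposition 5.1(iii).

(ii): Let $(x_n)$ be bounded and increasing. Then $\sum_n|f(x_{n+1}-x_n)|<\infty$ for all $f\in K^\oplus$, and by Fact 5.1 for all $f\in X^*$. In a space without a copy of $c_0$, every series with this property converges, by the Bessaga–Pełczyński theorem [4]. So (i) holds.

(iii): If $e$ is an interior point of $K$, then $[0,2e]$ contains a ball. Under (A), this interval is weakly compact by Proposition 5.1(i), so $X$ is reflexive. Since $B_X\cap K$ also contains a ball, it is weakly compact exactly when $X$ is reflexive. □
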